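# Recovering a Random Sample from Its Ordering Structure

Claude

*Autonomous unpublished manuscript*

The ordering structure of a data set in $\mathbb R^p$ records on which side of each hyperplane through $p$ observations the other observations lie. For $p=1$ it reduces to the ranks, which carry no information about a continuous distribution. We show that for fixed $p\ge2$, and any density bounded away from zero on some ball, it determines a sample of size $n$ up to a projective map and an error $n^{-p+o(1)}$, with probability tending to 1. The exponent is sharp. For smooth positive densities with light tails, the ordering structure together with $p+2$ observations is asymptotically sufficient. The highest gaussian efficiency of an order-based location estimator is exactly $(2p+4)/(2p+5)$. In regression there is an order-based estimator that is fully efficient for jointly gaussian data. At positive continuous densities it is also consistent whenever the conditional median is linear, and it withstands any fraction of added outliers below $1/2$, whereas the deepest regression stops at $1/3$. These estimators are existence results, not algorithms.

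KEY WORDS: Asymptotic sufficiency; Breakdown value; Efficiency; Multivariate ranks; Order type; Projective equivariance; Regression depth.

## 1. INTRODUCTION

This paper determines how much is lost when multivariate data are reduced to their ordering. The dimension $p\ge2$ is fixed throughout. We represent $z\in\mathbb R^p$ by $\bar z=(z,1)$, and call any finite list of nonzero vectors in $\mathbb R^{p+1}$ a configuration.

**Definition 1.** Configurations $(a_i)$ and $(a_i')$ are **order equivalent** if $\det(a_{i_0},\dots,a_{i_p})$ and $\det(a'_{i_0},\dots,a'_{i_p})$ have the same sign for all choices of indices, or opposite signs for all of them. The equivalence class is the **ordering structure**.

This is the order type of Goodman and Pollack (1983). Rousseeuw and Hubert (1999, Section 8) regard their deepest regression as the natural extension of the median because it uses only the ordering structure. They also describe a price. At the model its breakdown value is $1/3$, while least median of squares reaches $1/2$, and they attribute the gap to the residual sizes that the ordering discards.

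We find that, for a random sample, hardly anything is discarded. Section 2 shows that the ordering structure recovers the coordinates, up to a projective map, almost as accurately as it would locate one observation if all the others were known. Asymptotic sufficiency follows. Section 3 shows that $1/3$ is no barrier for order-based regression, and that no gaussian efficiency need be lost. Section 4 turns to location, where the projective ambiguity has a cost that we compute exactly. Section 5 discusses earlier work, and Section 6 lists open questions. All proofs are in the Appendix.

## 2. RECOVERING THE DATA

### 2.1 The accuracy of recovery

Let $Z_n=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $H$. Applying an invertible matrix $A$ and multiplying each vector by a positive number preserves the ordering structure. So recovery is possible only up to a projective map, and we measure errors by the angle $\angle$ between vectors. On bounded subsets of $\mathbb R^p$ this is comparable to euclidean distance.

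**Theorem 1.** Suppose that $H$ has a density which is bounded below by a positive constant on some ball.

(a) Let $\gamma>0$. With probability tending to 1, the following holds. For every configuration $(a_i)$ that includes $\bar z_1,\dots,\bar z_n$, and every order equivalent configuration $(a_i')$, there is an invertible matrix $A$ with
$$\max_i\angle(Aa_i',a_i)\le n^{-p+\gamma}.\tag{2.1}$$
The convergence is uniform over all $H$ with the same ball and lower bound.

(b) Let $s_n=o(n^{-p})$. With probability tending to 1, there is an order equivalent data set $Z_n'$ such that $\max_i\angle(A\bar z_i',\bar z_i)>s_n$ for every invertible $A$.

The error in (2.1) is far below the spacing $n^{-1/p}$ of the sample. In the plane, neighbors are about $n^{-1/2}$ apart and each is recovered to within $n^{-2+\gamma}$. The additional vectors in (a) may be arbitrarily many and may depend on the sample, so outliers are located with the same angular accuracy.

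*Remark 1.* Some condition on $H$ is needed. Points on a parabola have the same ordering structure as points on any other strictly convex curve.

### 2.2 Asymptotic sufficiency

A projective map is determined by $p+2$ points in general position. Let $Y_n$ consist of the ordering structure of $Z_n$ together with $z_1,\dots,z_{p+2}$. Let $\mathcal F_L$ be the class of positive, continuously differentiable densities satisfying
$$f(z)\le Le^{-|z|/L},\qquad |\nabla\log f(z)|\le L(1+|z|)^L.$$

**Theorem 2.** There are Markov kernels $R_n$, not depending on $f$, such that for every $L$ the total variation distance between the laws of $R_n(Y_n)$ and $Z_n$ tends to 0, uniformly over $f\in\mathcal F_L$.

Hence in this nonparametric model every procedure with bounded loss can be replaced by one based on $Y_n$, at a vanishing cost in risk.

## 3. REGRESSION

Now write $z=(x,y)$ with $x\in\mathbb R^{p-1}$, and consider fits $y=(x,1)\cdot\theta$. The ordering structure of regression data is that of the $\bar z_i$ together with the vertical vector $e=(0,\dots,0,1,0)$. The residual of observation $i$ from the fit through a $p$-subset $J$ is
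$$r_i=\det(\bar z_i,\bar z_J)/\det(e,\bar z_J).\tag{3.1}$$
For data in general position, the ordering structure thus amounts to the signs of these residuals.

**Definition 2.** A regression estimator is **order-based** if it names, from the ordering structure alone, $p$ observations with affinely independent $x_i$, and reports the fit through them.

Such an estimator is equivariant for every transformation that preserves the ordering structure. The deepest regression is an example, if ties are broken by the labels. Its asymptotic breakdown value at the model is $1/3$ (Rousseeuw and Hubert 1999; Van Aelst and Rousseeuw 2000).

**Definition 3.** An estimator $T$ **withstands outliers up to $1/2$** at $H$ if for each $\eta>0$ there is a constant $C$ with the following property. With probability tending to 1, $|T(Z^*)|\le C$ for every data set $Z^*$ consisting of $Z_n$ and at most $(1-\eta)n$ further points.

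Outliers are added here, as in Donoho and Gasko (1992), rather than substituted. The bound $C$ does not grow with $n$.

**Theorem 3.** There is a single order-based regression estimator $T_r$ with the following properties.

(a) If $H$ is a nondegenerate gaussian distribution, then $T_r$ differs from least squares by $o_P(n^{-1/2})$.

(b) If $H$ has a positive continuous density, then $T_r$ withstands outliers up to $1/2$ at $H$.

(c) If $H$ has a positive continuous density and $\operatorname{med}[y|x]=(x,1)\cdot\tilde\theta$, then $T_r\to\tilde\theta$ in probability.

Part (c) allows skewed and heteroskedastic errors. So order equivariance and consistency in this large model, the two advantages claimed for the deepest regression, are compatible with the asymptotic breakdown value of least median of squares.

## 4. LOCATION

The observations are too far apart to serve as efficient location estimates themselves, so we use intersections of hyperplanes.

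**Definition 4.** A location estimator is **order-based** if it names, from the ordering structure alone, $p$ hyperplanes through $p$ observations each, and reports their point of intersection. If they do not determine a single point, it reports $z_1$.

**Theorem 4.** Put $v_p=(2p+5)/(2p+4)$.

(a) Suppose that $T$ is order-based and that $\sqrt n\,T(Z_n)$ has a limiting distribution under $N(0,I)$. Then this limit is the convolution of $N(0,v_pI)$ with some distribution.

(b) There is an order-based $T_l$ such that $\sqrt n\,(T_l-\theta)$ tends to $N(0,v_p\Sigma)$ under every nondegenerate $N(\theta,\Sigma)$. It withstands outliers up to $1/2$ at every $H$ with a positive continuous density.

The best efficiency is therefore $8/9$ in the plane and $10/11$ in three dimensions. The loss arises because a small projective distortion of a gaussian sample partly resembles a shift. In regression the corresponding distortion only creates heteroskedasticity, which costs nothing to first order.

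## 5. DISCUSSION

The closest earlier result that we know is due to Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec (2018). Under conditions on the supports, they show that planar distributions generating the same laws of order types are projective images of each other. That is an identifiability theorem for populations. Theorem 1 concerns one finite sample, holds in every dimension $p\ge2$, and gives the sharp exponent. The rate matters: our proof of Theorem 2 uses an error below $1/n$, and the efficiency results need one below $n^{-1/2}$.

Devillers, Duchon, Glisse and Goaoc (2018) study the converse problem of how many digits of the coordinates determine the order type. Struyf and Rousseeuw (1999) recover the data from the depth function, but that function is given on a space with coordinates. Ordinal embedding recovers points from comparisons of distances (Kleindessner and von Luxburg 2014), with error bounds governed by the spacing of the sample (Arias-Castro 2017).

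The proof borrows three ideas. The first approximation is the uniqueness argument of conjoint measurement (Luce and Tukey 1964). The near-orthogonality of thin slabs comes from Roth's (1972) work on Heilbronn's problem. Letting a small subsample pay for a union bound is in the spirit of Kleitman and Winston (1982).

## 6. FURTHER DEVELOPMENTS

Our estimators choose one data set for each ordering structure, and switch rules according to whether it looks gaussian. They are not meant for practice, and their efficiency statements are pointwise. Simple estimators with the same properties remain to be found. It is also open whether $n^\gamma$ in (2.1) can be replaced by a logarithmic factor.

## APPENDIX

Constants $c,C>0$ may change from line to line. We write $O^*(r)$ for $O(r(\log n)^C)$, and $e_1,\dots,e_p$ for the unit vectors of $\mathbb R^p$. A *projective field* is a map $V(z)=\beta+Mz+(\zeta\cdot z)z$. These are the first-order terms of projective maps near the identity.

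### Proof of Theorem 1(a)

Write $H=\pi U+(1-\pi)H'$ with $U$ uniform on the ball and $\pi>0$. With probability tending to 1 the sample contains $\lfloor\pi n/2\rfloor$ independent draws from $U$, and the rest can be treated as additional vectors. A fixed affine map changes angles by a bounded factor. So we may assume that $z_1,z_2,\dots$ are i.i.d. from the uniform distribution $U$ on a large ball $K$ centered at 0.

Let $K_0$ be the closed unit ball. Take $K$ so large that its interior contains a simplex with $K_0$ in its interior, and also a $(p-1)$-simplex of volume greater than 1 in each hyperplane meeting $K_0$.

We may assume $\gamma<1/4$. Put $\varepsilon=c_0n^{-p+\gamma}$, with a small constant $c_0$ chosen in Lemma 1. As $\gamma$ is arbitrary, it suffices to prove the bound $C\varepsilon\log n$. After a reflection, equivalent configurations have identical signs, and we only use matrices of positive determinant.

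For a tuple $w=(w_1,\dots,w_p)$ put $h_w(a)=\det(a,\bar w_1,\dots,\bar w_p)$. The gradient of $z\mapsto h_w(\bar z)$ has length $g_w=(p-1)!\operatorname{vol}(\operatorname{conv}w)$. Dividing by $g_w$ gives an oriented hyperplane $h(z)=\xi\cdot z+t$ with $|\xi|=1$.

If the $w_k$ are i.i.d. from $U$, the affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Section 7.2) says that $(\xi,t)$ has density proportional to $\int_{(K\cap\{h=0\})^p}g_w\,dw$. This density is bounded. Restricting to $g_w\ge1$ gives a measure $\mu^0$ whose density $\varphi_0$ is bounded, and positive on hyperplanes meeting $K_0$.

#### Step 1: Guards

Consider pairs $(a,b)$ of unit vectors in $\mathbb R^{p+1}$ with $|a\cdot b|\le1/2$. To each we attach disjoint balls $E_1,\dots,E_p\subset K_0$ such that, with uniform constants:

- $h_w(b)\le-c$ for $w\in E_1\times\dots\times E_p$;
- on that product, the gradient of $h_w(a)$ in each single $w_k$ has length at least $c$;
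- for small $\varepsilon$, an i.i.d. tuple lies in that product and satisfies $\varepsilon<h_w(a)<2\varepsilon$ with probability at least $c\varepsilon$.

A tuple as in the last item is a **guard** of $(a,b)$.

To find the balls, take a linear hyperplane that contains $a$, avoids $b$, and contains $\bar z$ for an interior point $z$ of $K_0$. Choose a basis $\bar w_1,\dots,\bar w_p$ of it from the interior of $K_0$, in which all coordinates of $a$ are nonzero. Order it so that $h_w(b)<0$. The first two items then hold on small balls around the $w_k$, for all pairs near $(a,b)$.

If the pair and $w_2,\dots,w_p$ are confined to still smaller neighborhoods, the zero set of the affine function $w_1\mapsto h_w(a)$ passes near the center of $E_1$. This gives the third item. By compactness, finitely many systems of balls suffice.

Let $\mathcal A_n$ be an $n^{-p}$-net of the unit sphere, of polynomial size. Let $\mathcal B$ be a fixed finite net, of mesh at most $1/4$ and small compared with the constant in the first item. Put $u_i=\bar z_i/|\bar z_i|$. Call a set of points *separated* if their mutual distances are at least $1/(n\log n)$. Since $p\ge2$, the sample is separated with probability tending to 1.

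**Lemma 1.** Almost surely the following hold for all large $n$.

(i) Each pair in $\mathcal A_n\times\mathcal B$ with $|a\cdot b|\le1/2$ has a guard made of sample points.

(ii) Let $I$ index at most $\lceil n^{1-\gamma}\rceil$ separated sample points, and let $b_i\in\mathcal B$ satisfy $|u_i\cdot b_i|\le1/2$. Then there are at least $cn^\gamma|I|$ disjoint tuples of sample points, each of which guards one of the pairs $(u_i,b_i)$, $i\in I$.

*Proof.* Fix $I$ and the $b_i$, and condition on the $z_i$ with $i\in I$. Count the pairs $(i,w)$ in which $w$ consists of other sample points and guards $(u_i,b_i)$. Their expected number is at least $cn^p\varepsilon|I|$. Say that two such pairs conflict if their tuples share a point.

If two tuples have different index sets, the second has a point not in the first. Conditioning on all other points shows that both are guards with probability at most $C\varepsilon^2$. The expected number of these conflicts is at most
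$$Cn^{2p-1}\varepsilon^2|I|^2\le Cc_0\,n^p\varepsilon|I|.$$

If the index sets coincide, the guarded indices $i,j$ differ, since the disjoint balls fix the order of a tuple. The hyperplane then passes within $C\varepsilon$ of both $z_i$ and $z_j$. By the bounded density this has probability at most $C\varepsilon^2/|z_i-z_j|$. Separation and a packing argument give $\sum_{j\in I\setminus\{i\}}|z_i-z_j|^{-1}\le Cn^{2-1/p}\log n$. As $\varepsilon n^{2-1/p}\le n^{-1/2+\gamma}$, these conflicts have expectation $o(n^p\varepsilon|I|)$.

Choose $c_0$ small and delete one pair from each conflict. The largest number $D$ of disjoint guards then satisfies $ED\ge cn^\gamma|I|$. Let $D_k$ be this number when point $k$ is omitted. Then $0\le D-D_k\le1$ and $\sum_k(D-D_k)\le pD$. For such a function of independent variables, McDiarmid and Reed (2006) prove
$$P(D\le ED-s)\le\exp\{-s^2/(2p\,ED+2s/3)\}.$$
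So $D\ge ED/2$ except with probability $\exp(-cn^\gamma|I|)$. There are at most $(n|\mathcal B|)^{|I|}$ choices for each size $|I|$, and the Borel–Cantelli lemma gives (ii). The same computation for one fixed pair gives (i). ∎

Given an order equivalent configuration, call $\angle(a_i',a_i)$ the *displacement* of $a_i$. Normalize both vectors to length 1 and write $a'=a\cos d+b^*\sin d$, with $b^*$ a unit vector orthogonal to $a$. The *direction* of the displacement is a nearest element $b\in\mathcal B$ to $b^*$.

**Lemma 2.** Let $\eta$ be small. Suppose that some $p+1$ sample points, spanning a simplex of volume at least a fixed constant, have displacement at most $\eta$. Let $a$ have displacement $d$ in direction $b$. Suppose that $w$ guards $(a_0,b)$, where $|a_0-a|\le n^{-p}$, and that all its points have displacement at most $\eta$. Then $d\le C(\eta+\varepsilon)$.

*Proof.* Scale the displaced vectors of $w$ to their original lengths. Their functional then differs from $h_w$ by $O(\eta)$. For large $n$ we have $0<h_w(a)<3\varepsilon$ and $h_w(b^*)\le-c$. The sign is preserved, so $0<3\varepsilon-c\sin d+C\eta$.

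Some facet of the simplex has a functional whose value at $a$ is bounded away from zero. That sign is preserved too, which keeps $a'$ away from $-a$. Hence $d\le C\sin d$. ∎

#### Step 2: Thin slabs

Put $\kappa=\gamma/(2p)$ and $m=\lceil n^{1-\kappa}\rceil$. Give each ordered $p$-tuple of distinct points among $z_1,\dots,z_m$ the weight $(m-p)!/m!$. Let $\mu_n^0$ be the resulting measure on the hyperplanes of the tuples with $g_w\ge1$. By the strong law for U-statistics, $\mu_n^0\to\mu^0$ weakly, almost surely.

Regard hyperplanes as vectors $(\xi,t)$, put $d(h,h')=\min(|h-h'|,|h+h'|)$, and define
$$\mathcal E_n=\iint(\varepsilon+d(h,h'))^{-1-\kappa}\,d\mu_n^0\,d\mu_n^0.$$
We claim that $E\mathcal E_n\le C$. If $d(h,h')\le r$, every point of the second tuple lies within $Cr$ of the first hyperplane. There are three cases.

- For disjoint tuples this has probability at most $Cr^2$, so they contribute $O(1)$.
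- For overlapping tuples with different index sets it has probability at most $Cr$. They contribute $O(\varepsilon^{-\kappa}/m)=o(1)$.
- Equal index sets contribute $O(m^{-p}\varepsilon^{-1-\kappa})=O(1)$.

**Lemma 3.** Consider a deterministic sequence with $\mu_n^0\to\mu^0$ and $\mathcal E_n$ bounded. Let nonnegative measures $\sigma_n\le\mu_n^0$ converge weakly to $\sigma$, with density $\varphi$. Put $F(z)=\int\varphi(\xi,-\xi\cdot z)\,d\xi$. Let $\Omega_n$ be the union of the slabs $\{0<h<\varepsilon\}$ over the atoms $h$ of $\sigma_n$. Then $U(\{F>0\}\setminus\Omega_n)\to0$.

*Proof.* Put $F_n(z)=\varepsilon^{-1}\sigma_n\{h:0<h(z)<\varepsilon\}$, and define $G_n$ in the same way from $\sigma$. By continuity of translation, $G_n\to F$ in $L^1(K)$. Let $\omega\ge0$ be continuous with compact support and equal to 1 on $K$. Then
$$\int(F_n-G_n)^2\omega=\iint k_n\,d(\sigma_n-\sigma)\,d(\sigma_n-\sigma),\tag{A.1}$$
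where $k_n(h,h')$ is $\varepsilon^{-2}$ times the integral of $\omega$ over the intersection of the two slabs.

Let $s$ be the sine of the angle between their normals. Then $k_n\le C\min(1/\varepsilon,1/s)$. If the slabs meet in the support of $\omega$, then $d\le C(s+\varepsilon)$. Therefore $k_n\le C/(\varepsilon+d)$.

Fix $r>0$ and split (A.1) with a continuous cutoff in $s$, between $r$ and $2r$. On $\{s\ge r\}$ the kernels converge uniformly to a continuous kernel, so that part tends to 0 by weak convergence.

For the other part put $\tau_n=\mu_n^0+\mu^0$. The integral of $(\varepsilon+d)^{-1-\kappa}$ against $\tau_n\otimes\tau_n$ is bounded, because $\mathcal E_n$ and $\varphi_0$ are. By Hölder's inequality this part is at most
$$C\,[(\tau_n\otimes\tau_n)\{s\le2r\}]^{\kappa/(1+\kappa)}.$$
Its upper limit tends to 0 with $r$. Thus $F_n\to F$ in measure on $K$. Since $F_n$ vanishes outside $\Omega_n$, the lemma follows. ∎

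#### Step 3: Reduction to a deterministic sequence

A *rounding* is a list $\tilde v_1,\dots,\tilde v_m\in n^{-1}\mathbb Z^p$ with all $|\tilde v_i|\le\log n$. There are $e^{o(n)}$ roundings. Given one, attach to each tuple $w$ counted in $\mu_n^0$ the affine function
$$\ell(z)=g_w^{-1}\,\frac{d}{ds}\Big|_{s=0}h_{w+s\tilde v}(\bar z).$$
For an open set $O$ of pairs $(h,\ell)$, let $\Omega(O,\tilde v)$ be the union of the slabs $\{0<h<\varepsilon\}$ over tuples with $(h,\ell)\in O$. Write $U_n$ for the empirical distribution of the sample. Conditioning on $z_1,\dots,z_m$ and applying Hoeffding's inequality gives, almost surely,
$$\max_{\tilde v}\big|(U_n-U)(E\setminus\Omega(O,\tilde v))\big|\to0\tag{A.2}$$
for every rational ball $E$ and every $O$ in a countable base.

For a configuration $a'$ equivalent to the sample, put $\delta(a')=\inf_A\max_i\angle(Aa_i',\bar z_i)$. We will show that
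$$P\{\delta(a')>\varepsilon\log n\text{ for some }a'\}\to0.\tag{A.3}$$
Lemmas 1(i) and 2 then extend the bound to any additional vectors, which proves the theorem.

Suppose that (A.3) fails. By Markov's inequality there is a $C_1$ such that, for infinitely many $n$, the following has probability bounded away from zero: the event in (A.3) occurs, $\mathcal E_n\le C_1$, and the sample is separated. With positive probability this happens infinitely often.

Fix such an outcome for which also $U_n\to U$, $\mu_n^0\to\mu^0$, Lemma 1 and (A.2) hold. Along a subsequence we have configurations $a'$ with $\delta=\delta(a')>\varepsilon\log n$. We derive a contradiction, passing to further subsequences freely.

#### Step 4: A first approximation

We show that $\delta\to0$. Choose $p+1$ sample points converging to the vertices of a simplex with $K_0$ in its interior. Use their vectors as a basis for the sample, and their counterparts as a basis for $a'$.

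A sample point inside their simplex has positive coordinates $\alpha_0,\dots,\alpha_p$. By Cramer's rule its counterpart has positive coordinates $\alpha_j'$. Put $t_j=\log(\alpha_j/\alpha_0)$ and $t_j'=\log(\alpha_j'/\alpha_0')$. The vectors $t$ become dense in $\mathbb R^p$.

Determinants containing $p-1$ basis vectors show that $\alpha_j/\alpha_k$ and $\alpha_j'/\alpha_k'$ order these points in the same way. Hence $t_j'=f_j(t_j)$ for strictly increasing functions $f_j$ on $\mathbb R$, depending on $n$. Moreover $t_j'-t_k'$ is increasing in $t_j-t_k$. By rescaling the second basis we arrange that $f_j(0)=0$.

Let $j\ne k$, and fix bounded intervals $J,J'$ with $J$ shorter than $J'$. For large $n$ there are sample vectors $t,t^*$ with
$$[t_j,t_j^*]\supset J,\qquad[t_k,t_k^*]\subset J',\qquad t_j^*-t_j<t_k^*-t_k.$$
The last inequality carries over to the primed coordinates. So the increment of $f_j$ over $J$ is less than that of $f_k$ over $J'$. Applying this twice covers $j=k$ as well.

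Put $\lambda_n=f_1(1)-f_1(0)$. Cut $[0,1]$ into $N$ equal pieces, and cut $J$ into equal pieces that are slightly shorter or slightly longer. Comparing increments and letting $N$ grow gives
$$f_j(t)=\lambda_n(t+o(1)),$$
uniformly on bounded sets by monotonicity.

Suppose that $\lambda_n\to\lambda\in[0,\infty]$ with $\lambda\ne1$. Orientations agree in the charts $X=e^t$ and $X'=e^{t'}$. Take sample points whose $X$ converge to $\mathbf 1+e_1,\dots,\mathbf 1+e_p$ and $q\mathbf 1$. Their orientation is decided by the sign of $q-M_1$, where $M_\lambda=((p-1+2^\lambda)/p)^{1/\lambda}$, with limits $M_0=2^{1/p}$ and $M_\infty=2$. This power mean is strictly increasing in $\lambda$. Choose $q$ strictly between $M_1$ and $M_\lambda$.

The orientation of the counterparts is decided by the sign of $q-M_\lambda$. For $0<\lambda<\infty$ this follows by continuity. For $\lambda=0$ use $(X'-\mathbf 1)/\lambda_n\to\log X$. For $\lambda=\infty$ rescale the axes so that the points tend to $e_1,\dots,e_p$ and 0. In each case the two orientations differ, which is impossible.

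Thus $\lambda_n\to1$. After matching the bases, all sample points in $K_0$ have displacement $o(1)$. Lemmas 1(i) and 2 give $\delta\to0$.

#### Step 5: Most displacements follow a projective field

Apply a matrix attaining $2\delta$. The counterparts are then points $z_i+\delta v_i$ with $|v_i|\le C$. Let $\tilde v$ be a nearest rounding of $v_1,\dots,v_m$. If $0<h(z_i)<\varepsilon$, preservation of this sign gives
$$0<h(z_i)+\delta\,(\xi\cdot v_i+\ell(z_i))+O(\delta^2+\delta/n).$$
Since $\varepsilon/\delta\to0$, we have uniformly
$$\xi\cdot v_i+\ell(z_i)\ge-o(1)\quad\text{whenever }0<h(z_i)<\varepsilon.\tag{A.4}$$

Let $\mu_n$ be the measure on the pairs $(h,\ell)$, with marginal $\mu_n^0$. Let $\nu_n$ be the empirical distribution of the $(z_i,v_i)$. Both live on fixed compact sets. Take weak limits and disintegrate them as $\mu^0(dh)\mu_h(d\ell)$ and $U(dz)\nu_z(dv)$.

Take basic open sets $O$, $E'$ and $Q$ such that $\xi\cdot v+\ell(z)$ stays below a negative constant for $(h,\ell)\in O$, $z\in E'$ and $v\in Q$. Apply Lemma 3 to a convergent subsequence of the $h$-marginals of $\mu_n$ restricted to $O$. Since $O$ is open, the limiting density satisfies
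$$\varphi(h)\ge\varphi_0(h)\,\mu_h\{\ell:(h,\ell)\in O\}.$$
By (A.4), for large $n$ no observation with $(z_i,v_i)\in E'\times Q$ lies in $\Omega(O,\tilde v)$. So for each rational open ball $E\subset E'$, (A.2) and Lemma 3 yield
$$\int_E\nu_z(Q)\,U(dz)\le\liminf U_n(E\setminus\Omega(O,\tilde v))\le U(E\cap\{F=0\}).$$
By Lebesgue differentiation, $\nu_z(Q)F(z)=0$ for almost every $z\in E'\cap K$.

Countably many such products cover the set where $\xi\cdot v+\ell(z)<0$. Recall that $\varphi_0>0$ on hyperplanes meeting $K_0$. It follows that for almost every $z\in K_0$ and $\xi$, with $h=(\xi,-\xi\cdot z)$,
$$\xi\cdot v+\ell(z)\ge0\quad\text{for }\nu_z\otimes\mu_h\text{-almost every }(v,\ell).$$
Exchanging two points of a tuple changes $(h,\ell)$ into $(-h,-\ell)$. The inequality is therefore an equality.

So $\xi\cdot v$ is $\nu_z$-almost surely constant for almost every $\xi$, and $\nu_z$ is a point mass at some $V(z)$. Furthermore $\xi\cdot V(z)=-\int\ell(z)\,\mu_h(d\ell)$, which is affine along each hyperplane orthogonal to $\xi$. In the sense of distributions on the interior of $K_0$, this gives $\xi\cdot\partial_u^2V=0$ whenever $u\perp\xi$. It holds for almost every $\xi$, and hence for all $\xi$ by continuity.

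A homogeneous quadratic map $B$ with $B(u)$ parallel to $u$ satisfies $u_jB_k(u)=u_kB_j(u)$. It is thus $u$ times a linear form. Consequently there are distributions $\zeta_k$ with
$$\partial_j\partial_kV_i=1_{\{i=j\}}\zeta_k+1_{\{i=k\}}\zeta_j.$$
For $i\ne j$ we obtain $\partial_j\zeta_j=\partial_i\partial_j^2V_i=0$ and $\partial_i\zeta_j=\partial_j\partial_i^2V_i=2\partial_j\zeta_i$. Interchanging $i$ and $j$ shows that $\partial_i\zeta_j=0$. So $\zeta$ is constant, and $V(z)=\beta+Mz+(\zeta\cdot z)z$ almost everywhere on $K_0$.

Now apply to the counterparts the projective map
$$z\mapsto\frac{z-\delta(\beta+Mz)}{1+\delta\,\zeta\cdot z}=z-\delta V(z)+O(\delta^2).$$
By the weak convergence of $\nu_n$, there is an $\eta_0=o(\delta)$ such that all but $o(n)$ sample points in $K_0$ now have displacement at most $\eta_0$.

#### Step 6: From most points to all points

Let $B_0$ be the exceptional set in $K_0$. The remaining points include a simplex as required in Lemma 2. Put $\eta_{k+1}=C(\eta_k+\varepsilon)$, with $C\ge1$ the constant of that lemma. For $k\ge1$ let $B_k$ be the set of all sample points with displacement above $\eta_k$.

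If $i\in B_{k+1}$ has direction $b_i$, then by Lemma 2 every guard of $(u_i,b_i)$ contains a point of $B_k$. If $B_1$ had $\lceil n^{1-\gamma}\rceil$ elements or more, Lemma 1(ii) would force $|B_0|\ge cn$. So that lemma applies to each $B_{k+1}\subset B_1$, and gives
$$|B_{k+1}|\le|B_k|/(cn^\gamma).$$
Hence $B_k$ is empty for $k=\lceil1/\gamma\rceil+1$. All displacements are then $O(\eta_0+\varepsilon)=o(\delta)$. This contradicts the definition of $\delta$ as an infimum, and proves (A.3). ∎

### Proof of Theorem 1(b)

**Lemma 4.** Let $u_0,\dots,u_{p+1}$ be unit vectors, any $p+1$ of which have determinant at least $s$ in absolute value. If $\angle(Au_j,u_j)\le\delta$ for all $j$, then a positive multiple of $A$ equals $I+O(\delta/s^4)$.

*Proof.* Scale $A$ so that $Au_j=\lambda_j(u_j+O(\delta))$ with $\max_j\lambda_j=1$. Write $u_{p+1}=\sum_{j\le p}\alpha_ju_j$, so that $s\le|\alpha_j|\le1/s$. Applying $A$ gives $\sum_{j\le p}\alpha_j(\lambda_j-\lambda_{p+1})u_j=O(\delta/s)$. The basis matrix has an inverse of norm $O(1/s)$. Hence all $\lambda_j=1+O(\delta/s^3)$, and the claim follows. ∎

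Choose $s_n'=o(n^{-p})$ with $s_n=o(s_n')$. The $s_n'$-neighborhoods of the hyperplanes spanned by $z_1,\dots,z_{n-1}$ have total volume $o(1)$ in any fixed ball. So they miss $z_n$ with probability tending to 1, and moving $z_n$ by $s_n'/2$ preserves the ordering structure.

If some $A$ achieved accuracy $s_n$, Lemma 4 applied to $z_1,\dots,z_{p+2}$ would make it proportional to $I+O_P(s_n)$. With probability tending to 1, this is incompatible with the move of $z_n$. ∎

### Proof of Theorem 2

Let $R_n$ be the conditional law of $Z_n$ given $Y_n$ under the standard gaussian density $f_0$. The densities in $\mathcal F_L$ have a common positive lower bound on the unit ball, and a common integrable upper bound. So with probability tending to 1, uniformly in $f$:

- the conclusion of Theorem 1(a) holds with $\gamma=1/2$;
- $\max_i|z_i|\le(\log n)^2$;
- all determinants formed from $p+1$ of the vectors $\bar z_1,\dots,\bar z_{p+2}$ exceed $1/\log n$ in absolute value.

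For such a sample, let $Z_n'$ be any data set with the same value of $Y_n$. Theorem 1(a) and Lemma 4 give $\max_i|z_i'-z_i|=O^*(n^{-3/2})$. Hence $\sum_i\log(f/f_0)(z_i')$ varies by $O^*(n^{-1/2})$ over all such $Z_n'$.

The conditional law under $f$ is $R_n$ reweighted by this likelihood ratio. For these values of $Y_n$ the two conditional laws are therefore within $o(1)$ in total variation. Averaging over $Y_n$ completes the proof. ∎

### Proof of Theorems 3 and 4(b)

#### Construction

Put $\rho=n^{-1/2}\log n$. For $n$ above a constant depending on $p$, call a data set of size $n$ **standard** if:

1. all $|z_i|\le\log n$;
2. its moments of order at most 4, and the empirical mass of every intersection of two halfspaces, are within $\rho$ of their values under $N(0,I)$;
3. for all $|u|\le2$ and unit vectors $\xi$, some observation has $|z_i-u|\le1/\log n$ and $|\xi\cdot(z_i-u)|\le n^{-3/4}$.

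By the Chebyshev and Vapnik–Chervonenkis inequalities, an $N(0,I)$ sample is standard with probability tending to 1. For item 3, note that the sets involved form a VC class and have mass at least $cn^{-3/4}(\log n)^{1-p}$. Define
$$S_r(Z)=\frac1n\sum_iy_i(x_i,1),\qquad S_l(Z)=\frac1n\sum_i\psi(z_i),\qquad\psi(z)=z-\frac{|z|^2-p-2}{2p+4}\,z.$$
Both statistics are $O(\rho)$ at standard data.

For each ordering structure choose one data set $Z^\circ$ having it, and take a standard one if possible. Also choose a smallest ellipsoid covering more than half of $Z^\circ$, the minimum volume ellipsoid of Rousseeuw (1984). The estimators name observations as follows.

*Location.* If $Z^\circ$ is standard, consider for each $k$ the hyperplane through $S_l(Z^\circ)$ orthogonal to $e_k$. By item 3, name $p$ observations within $n^{-3/4}$ of it, and within $o(1)$ of the points $0$ and $e_j$ $(j\ne k)$. Otherwise, name hyperplanes meeting in one covered observation.

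*Regression.* Use the first of these rules that applies.

- If $Z^\circ$ is standard, name $p$ observations within $n^{-3/4}$ of the fit $S_r(Z^\circ)$, and within $o(1)$ of $0,e_1,\dots,e_{p-1}$.
- If some fit through $p$ observations has regression depth at least $n/2-n^{3/4}$, name those observations.
- Otherwise, name the covered $p$-subset $J$ maximizing $|\det(e,\bar z_J^\circ)|$.

If a rule fails because the data are degenerate, name any admissible subsets.

#### Efficiency

By equivariance take $H=N(0,I)$. Suppose that the sample $Z$ is standard and satisfies Theorem 1(a) with $\gamma=1/2$. Then $Z^\circ$ is standard too, and $\angle(A\bar z_i^\circ,\bar z_i)\le n^{-3/2}$ for some $A$ of norm 1. We first show that $A$ is nearly proportional to an orthogonal map of $\mathbb R^p$.

Write $A^{\mathsf T}(\xi,t)=(M\xi+t\beta,\ \zeta\cdot\xi+\tau t)$. For $|\xi|=1$ and $|t|\le2$, count the observations in the halfspace $\xi\cdot z+t>0$, and those of $Z^\circ$ in its preimage. By item 2, the gaussian masses of the two halfspaces differ by $O(\rho)$. Thus
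$$\zeta\cdot\xi+\tau t=(t+O(\rho))\,|M\xi+t\beta|.$$
Taking $t=0$ gives $\zeta=O(\rho)$. Taking $t=-1,1,2$ gives $|M\xi+t\beta|=\tau+O(\rho)$. Squaring and comparing coefficients in $t$,
$$|M\xi|^2=\tau^2+O(\rho),\qquad\beta\cdot M\xi=O(\rho),\qquad|\beta|^2=O(\rho).$$
Since $A$ has norm 1, we get $\tau\ge c$. Therefore $M/\tau$ is within $O(\rho)$ of an orthogonal matrix, and $\beta=O(\rho)$.

After an orthogonal change of coordinates in $Z^\circ$ and a rescaling, $A=I+O(\rho)$. In regression $\angle(Ae,e)\le n^{-3/2}$, so this change can be taken to act on $x$ only. The relevant statistic $S_l$ or $S_r$ is equivariant for it. If $g$ is the projective map of $A$, then
$$z_i=g(z_i^\circ)+O^*(n^{-3/2})=z_i^\circ+V(z_i^\circ)+O^*(1/n),\tag{A.5}$$
where $V$ is a projective field with coefficients $O(\rho)$.

The named observations are well spread, and $g$ preserves hyperplanes. So in both settings the estimate at $Z$ is within $O(n^{-3/4})$ of the image under $g$ of the point $S_l(Z^\circ)$, or of the fit $S_r(Z^\circ)$.

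*Location.* Under $N(0,I)$ we have
$$E[z_1^2(|z|^2-p-2)]=0,\qquad E[z_1^2(|z|^2-p-2)^2]=2p+4,\tag{A.6}$$
where $z_1$ denotes the first coordinate. Hence $\psi$ has covariance $v_pI$.

Integration by parts gives $E[D\psi\,V]=E[\psi\,(z\cdot V-\operatorname{div}V)]$. This equals $V(0)$ for every projective field. For a constant field use (A.6), and for a linear field use parity. For $(\zeta\cdot z)z$ the second factor is $(\zeta\cdot z)(|z|^2-p-1)$, and (A.6) gives 0.

By (A.5) and item 2,
$$S_l(Z)=S_l(Z^\circ)+V(0)+O^*(1/n)=g(S_l(Z^\circ))+O^*(1/n).$$
So $T_l=S_l(Z)+O(n^{-3/4})$, and the central limit theorem gives the limit in Theorem 4(b).

*Regression.* Since $A$ nearly fixes the direction $e$, we may take $V$ in (A.5) of the form
$$V(x,y)=\big(V_1(x),\ (x,1)\cdot\theta_0+y\,(x,1)\cdot\theta_1\big).$$
Then $g$ carries the fit $S_r(Z^\circ)$ to $S_r(Z^\circ)+\theta_0+O^*(1/n)$. As $E[y|x]=0$, item 2 shows that $S_r(Z)$ has the same expansion. Finally, the least squares fit is $S_r(Z)+O(\rho^2)$. This proves Theorem 3(a).

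#### Fits of large depth

The regression depth of a fit through named observations is the same in order equivalent data sets. Indeed, (3.1) gives the residual signs, and the signs of $\det(e,\bar z_J)$ determine which subsets of the $x_i$ can be split off by a hyperplane (Björner et al. 1999, Chapter 3). Under the first two regression rules the reported fit therefore has relative depth at least $1/2-o(1)$. For the first rule this follows from item 2, since the fit tends to 0 in $Z^\circ$.

The relative depth converges to $\operatorname{rdepth}(\theta,H)$ uniformly in $\theta$, with error $O_P(n^{-1/2})$, because double wedges form a VC class. In the setting of Theorem 3(c) we have $\operatorname{rdepth}(\tilde\theta,H)=1/2$. Moving a fit until it passes through $p$ observations, without crossing any, does not lower its depth. So the third rule is used with probability tending to 0.

Tilting $\theta$ away from $\tilde\theta$ shows that $\operatorname{rdepth}(\theta,H)$ is at most $1/2$ minus the mass between the two fits. That mass is bounded away from zero outside any neighborhood of $\tilde\theta$. This proves Theorem 3(c).

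Now let $Z^*$ have $N\le(2-\eta)n$ points. Under the first two rules the fit has depth at least $(1/2-o(1))N-(N-n)\ge\eta n/4$ relative to $Z_n$. But
$$\operatorname{rdepth}(\theta,H)\le H\{|y|\ge|(x,1)\cdot\theta|\}\to0\quad\text{as }|\theta|\to\infty.$$
So these fits are bounded.

#### The remaining rules under contamination

Let $Z^\circ$ represent the ordering structure of $Z^*$, and take $A$ from Theorem 1(a), so that $\angle(A\bar z_i^\circ,\bar z_i^*)=o(1)$. All estimates below are uniform over the added points.

Let $u$ be the last row of $A^{-1}$, scaled to length 1. It is positive on every $A\bar z_i^\circ$, so $u\cdot\bar z_i\ge-o(1)|\bar z_i|$ on the sample. The sample becomes dense in $\mathbb R^p$, hence $u\to(0,\dots,0,1)$.

Replace the last row of the identity by $u$, and call the result $B$. Then $BA$ represents an affine map $f$, and $\angle(\overline{f(z_i^\circ)},\bar z_i^*)=o(1)$. In regression, $f$ also carries the vertical direction to within $o(1)$ of itself.

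The image under $f$ of the chosen ellipsoid is a minimum volume ellipsoid of $f(Z^\circ)$. Its volume is bounded, because a fixed ball contains more than $N/2$ sample points. It also covers the counterparts of at least $\eta n/2$ sample points.

Since $H$ has a density, with probability tending to 1 every set of $\eta n/2$ sample points contains a simplex of volume at least $c$ within a fixed ball. An ellipsoid of bounded volume containing such a simplex is bounded and contains a ball of fixed radius. So all covered observations are bounded in $Z^*$.

This settles the second location rule. For the third regression rule, the quantity being maximized is a common multiple of $|\det(e,\bar z_J^*)|+o(1)$. The simplex shows that the maximum of the latter is bounded away from zero. The named observations are thus bounded and have well spread $x_i$, so their fit is bounded. This proves Theorem 3(b).

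Finally, let $Z^\circ$ be standard in the location setting. By item 2 and the same argument, its own minimum volume ellipsoid is bounded and contains a ball of fixed radius. Hence $f$ and $f^{-1}$ have bounded coefficients. In $Z^*$ the named observations lie within $o(1)$ of $f(0)$ and the $f(e_j)$. So $T_l=f(0)+o(1)$ is bounded, which completes Theorem 4(b). ∎

### Proof of Theorem 4(a)

Let $P_{\theta,\zeta}$ be the image of $N(0,I)$ under $g_{\theta,\zeta}(z)=\theta+z/(1+\zeta\cdot z)$. On real projective space the gaussian density has a smooth square root, which vanishes to all orders at infinity. The maps $g_{\theta,\zeta}$ are diffeomorphisms of this compact manifold and depend smoothly on the parameters. The family is therefore differentiable in quadratic mean.

Its scores at the origin are $z$ and $-(|z|^2-p-1)z$. By (A.6) the information matrix is
$$\begin{pmatrix}I&-I\\-I&(2p+5)I\end{pmatrix},$$
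and the $\theta$-block of its inverse is $v_pI$.

Put $g=g_{\theta/\sqrt n,\,\zeta/\sqrt n}$ and let $Z_n$ be an $N(0,I)$ sample. With probability tending to 1 all denominators are positive, so $g(Z_n)$ has the same ordering structure as $Z_n$. The default value $z_1$ in Definition 4 is used with vanishing probability, since $\sqrt n\,T(Z_n)$ is tight. Hence, with probability tending to 1,
$$T(g(Z_n))=g(T(Z_n))=\theta/\sqrt n+T(Z_n)+o_P(n^{-1/2}).$$
So $T$ is a regular estimator of $\theta$ in this family. By Hájek's convolution theorem (van der Vaart 1998, Theorem 8.8), the limit law of a regular estimator is a convolution of the centered gaussian law whose covariance is the corresponding block of the inverse information. ∎
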